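# ON THE BEST WEIGHTS FOR LOCAL LINEAR MEDIAN REGRESSION

Claude

*Autonomous unpublished manuscript*

Fan and Hall (1994) conjectured that Epanechnikov weights are asymptotically minimax, among all nonnegative weights, when a curve in a second-order Taylor class is estimated at a point by a least absolute deviation line. We show that the answer depends on the error distribution $F$. Assume that its density $f$ is positive, has finite Fisher information and has a moment of some positive order. We bound the maximum $L_1$-risk of every choice of weights from below by the Epanechnikov risk with $4f(0)^2$ replaced by $\sup f^2/\{F(1-F)\}$. This proves the conjecture when $f$ is a normal scale mixture. However, the conjecture is false when $f$ is symmetric, has finite variance and satisfies $f''(0)>-4f(0)^3$. Forcing the line through a single observation then improves its intercept, although its slope diverges. For $f(t)\propto\exp(-|t|^p)$ with $p>1/2$, Epanechnikov weights are optimal if and only if $p\le2$. The improvement can be arbitrarily large, and examples show that our limit on it is sharp.

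## 1. Introduction

Suppose that $Y_i=g(x_i)+\varepsilon_i$, where the errors are independent with density $f$, distribution function $F$ and median zero. Fan and Hall (1994) considered estimating $g(0)$ under $L_1$-loss when $|g(x)-g(0)|\le a|x|$. They proved that triangular weights give the asymptotically best weighted median. The competing weights were arbitrary nonnegative numbers, not necessarily generated by a kernel.

In their Section 3 they turned to the class

$$\mathcal G_a^*=\{g:\ |g(x)-g(0)-g'(0)x|\le ax^2/2\ \text{ for all }x\},$$

and to lines fitted under a convex loss. For least absolute deviation (LAD), the estimator is the intercept $\hat\alpha$ of the line which minimises

$$\sum_{i=1}^n w_i|Y_i-\alpha-\beta x_i|.\tag{1.1}$$

They conjectured that the Epanechnikov weights $w_i=(1-x_i^2/h^2)_+$, with the best bandwidth $h$, are optimal.

There is good evidence for this. The corresponding statement for least squares and quadratic risk is true; see Sacks and Ylvisaker (1978), Fan (1993) and Fan et al. (1997). With ordinary kernel weights, the LAD intercept is asymptotically a kernel average [Fan, Hu and Truong (1994), Yu and Jones (1998)], and Armstrong and Kolesár (2020) compare kernels for estimators of that kind under general criteria. These results do not cover arbitrary weights in (1.1), for which the fit need not be asymptotically linear or even consistent. As far as we know, the conjecture has remained open.

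We show that it can fail. Put a very large weight on one observation, located a few bandwidths from the origin. The line must pass through that observation, so it crosses the smoothing window at a random tilt. If the errors are symmetric, the effects of the tilt on the two halves of the window cancel, and the intercept remains accurate. But the observations are now compared with thresholds away from their medians. The Fisher information in a comparison with the threshold $t$ is

$$J(t)=\frac{f(t)^2}{F(t)\{1-F(t)\}},\tag{1.2}$$

and this need not be largest at $t=0$.

How much can be gained in this way, or by any other choice of weights? Put $J_0=J(0)=4f(0)^2$ and $J^*=\sup_tJ(t)$. Let $R_{\rm LAD}$ be the minimax risk over all weights, and $R_{\rm E}$ that over Epanechnikov weights. For the regular error densities of Condition 2.1 below, we prove that

$$1\ \ge\ \frac{R_{\rm LAD}}{R_{\rm E}}\ \ge\ \{1+o(1)\}\Big(\frac{J_0}{J^*}\Big)^{2/5}.\tag{1.3}$$

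Thus the conjecture is true for normal, double exponential, logistic and Student errors. In the other direction, we construct sequences of densities for which $J_0/J^*$ tends to any prescribed number in $(0,1)$ and the lower bound in (1.3) is approached.

The function (1.2) is familiar in estimation from one-bit measurements. Cabral Farias, Moisan and Brossier (2014) found that, for symmetric $f$, the sign of $f''(0)+4f(0)^3$ governs its behaviour at zero, and they noted the change at $p=2$ in the exponential power family. Kipnis and Duchi (2022) proved that, for symmetric log-concave densities with $J$ decreasing in $|t|$, sequential one-bit schemes cannot beat the sample median. Our contribution is to show that the same function governs weighted LAD regression, where the data are not quantized and all the thresholds depend on all the observations. Kai, Li and Zou (2010) and Young, Shah and Samworth (2026) gain efficiency in local regression by changing the fitting criterion. Here only the weights change, and they do not depend on the responses.

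The bounds and examples are stated in Section 2. Their scope is discussed in Section 3, and Section 4 contains the proofs.

## 2. Bounds for the risk of fitted lines

We condition on the design $x_1,x_2,\dots$, a realisation of an independent and identically distributed sequence. Its distribution has a density $d$ near the origin, continuous there, with $d(0)>0$. All results hold for almost every realisation. The following condition is assumed throughout.

**CONDITION 2.1.** The density $f$ is everywhere positive and absolutely continuous, with median zero and $I_\varepsilon=\int f'^2/f<\infty$. Also, $E|\varepsilon|^\nu<\infty$ for some $\nu>0$.

The Cauchy–Schwarz inequality gives $J^*\le I_\varepsilon$.

The weights $w_i\ge0$ may depend on $n$, $a$, $f$ and the design. Define

$$R(w)=\sup_{g\in\mathcal G_a^*}E_g|\hat\alpha-g(0)|,\qquad R_{\rm LAD}=\inf_wR(w).$$

We take $R(w)=\infty$ unless two distinct design points receive positive weight. The minimiser of (1.1) is unique unless $w$ lies on one of finitely many hyperplanes. In case of ties, we charge the loss of the worst minimiser. Let $K(u)=\frac34(1-u^2)_+$, and let $R_{\rm E}$ be the infimum of $R(w)$ over the weights $w_i=K(x_i/h)$, $h>0$.

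Write $Z$ for a standard normal variable, with density $\phi$ and distribution function $\Phi$. Let $v_0\approx0.48$ be the positive root of $\phi(v)=2v\{2\Phi(v)-1\}$. For $j>0$, set

$$h_n(j)=\Big\{\frac{60v_0^2}{a^2d(0)jn}\Big\}^{1/5},\qquad r_n(j)=\Big(\frac{9a}{250v_0}\Big)^{1/5}\{d(0)jn\}^{-2/5}E|Z+v_0|.$$

Our first result applies to all weights.

**THEOREM 2.1.** *Assume Condition 2.1.*

(i) *We have $R_{\rm LAD}\ge\{1+o(1)\}r_n(J^*)$.*

(ii) *If a sequence of weights is such that $n^{-1/5}\{\hat\beta-g'(0)\}\to0$ in probability, uniformly over $g\in\mathcal G_a^*$ and over minimisers, then $R(w)\ge\{1+o(1)\}r_n(J_0)$.*

The next result identifies the benchmark. Its form is what the known bias and variance formulae predict.

**THEOREM 2.2.** *Under Condition 2.1, $R_{\rm E}\sim r_n(J_0)$, and the bandwidth $h_n(J_0)$ attains this risk asymptotically.*

These theorems give (1.3). By Theorem 2.1(ii), no weights can improve on the Epanechnikov constant while keeping the error of the slope uniformly $o_p(n^{1/5})$.

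We now define the *anchored weights*. Let $h$ be a constant multiple of $n^{-1/5}$, and put

$$u_i=x_i/h,\qquad N=nh\,d(0),\qquad\lambda=\tfrac12ah^2N^{1/2}.\tag{2.1}$$

Note that $\lambda$ does not depend on $n$. Divide $[-1,1]$ into $2m_n$ equal bins, where $m_n=\lceil N^{3/4}\rceil$. If $u_i$ lies in a bin which has midpoint $\bar u$ and contains $\bar n$ design points, put $k_i=K(\bar u)N/(m_n\bar n)$. This adjustment balances the two halves of the window. Fix $D>1$, and let the *anchor* $u_*$ be the $u_i$ nearest to $D$. Set

$$w_i=\frac{k_i}{1-u_i/u_*}\quad(|u_i|\le1),\qquad w_*=2\sum_{|u_i|\le1}w_i,\tag{2.2}$$

and give all other observations weight zero. Finally, define

$$A(\tau)=\int K(u)f(\tau u)\,du,\qquad B(\tau)=\frac{\lambda}{A(\tau)}\int u^2K(u)f(\tau u)\,du,$$

$$s(\tau)^2=\frac1{A(\tau)^2}\int K(u)^2F(\tau u)\{1-F(\tau u)\}\,du,\qquad\rho(\tau)=E|s(\tau)Z+B(\tau)|.$$

**THEOREM 2.3.** *Assume Condition 2.1, and let $f$ be symmetric with finite variance. Then the weights (2.2) satisfy*

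$$R(w)\sim N^{-1/2}E\rho(\varepsilon/D).$$

**THEOREM 2.4.** (i) *Assume the conditions of Theorem 2.3, and suppose that $f''(0)$ exists. For the weights (2.2) with $h=h_n(J_0)$,*

$$\lim_{n\to\infty}\frac{R(w)}{R_{\rm E}}=1-\frac{2E\varepsilon^2}{35D^2}\cdot\frac{f''(0)+4f(0)^3}{f(0)}+o(D^{-2})\quad\text{as }D\to\infty.\tag{2.3}$$

*Hence $\limsup R_{\rm LAD}/R_{\rm E}<1$ whenever $f''(0)>-4f(0)^3$.*

(ii) *For each $q\in(0,1)$ there are smooth symmetric densities $f_m$, satisfying Condition 2.1, for which*

$$J_0/J^*\to q^2\quad\text{and}\quad\limsup_{n\to\infty}R_{\rm LAD}/r_n(J^*)\to1\qquad\text{as }m\to\infty.$$

**COROLLARY 2.1.** *If $f$ is a scale mixture of centred normal densities and satisfies Condition 2.1, then $R_{\rm LAD}\sim R_{\rm E}\sim r_n(J_0)$. If $f(t)\propto\exp(-|t|^p)$ with $p>1/2$, then $R_{\rm LAD}\sim R_{\rm E}$ if and only if $p\le2$.*

**REMARK 2.1.** Large gains occur in a standard family. Let $f(t)=\frac12\{\phi(t-\mu)+\phi(t+\mu)\}$, where $\mu\ge1$. With positive constants depending only on $a$ and $d(0)$,

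$$\lim n^{2/5}R_{\rm E}=c\,e^{2\mu^2/5},\qquad\limsup n^{2/5}R_{\rm LAD}\le C\mu^5.$$

The first formula is Theorem 2.2. For the second, note that $|(\log f)'|\le3\mu$ on $[-2\mu,2\mu]$. Integrating over $1-\mu^{-2}\le u\le1$ gives $A(\tau)\ge c\mu^{-4}f(\tau)$ for $|\tau|\le2\mu$. For $|\tau|>2\mu$, we have $A(\tau)=|\tau|^{-1}EK(\varepsilon/\tau)\ge c/|\tau|$. Since $\rho\le\lambda+1/A$, it suffices to take $h=n^{-1/5}$ in Theorem 2.3 and let $D\downarrow1$.

**REMARK 2.2.** For least squares, different weights can give the same intercept through a linear factor like that in (2.2); see Sidorenko and Riedel (2018). For LAD, the anchor also moves the points at which the loss is differentiated. That is the source of the gain.

## 3. Discussion

*The nature of the lower bound.* We start from the hardest one-dimensional subfamily of Donoho and Liu (1991) and Donoho (1994). An information inequality alone would yield the nonlinear minimax risk for a bounded normal mean, which is too small for Corollary 2.1. We therefore also show that the limiting mean of the LAD intercept is affine along the subfamily, whatever the weights. For this purpose a random line is added to the curve far from the origin, and the heaviest observations near the origin are treated separately. The freedom to add this line is a feature of the Taylor class. We make no claim for classes defined by a global bound on $g''$.

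*What remains open.* When $J^*>J_0$, our results do not give the exact constant in $R_{\rm LAD}$ for a fixed density. The sharpness in Theorem 2.4(ii) concerns sequences of densities. The anchored construction uses symmetry, and we do not know whether Epanechnikov weights are optimal for typical skewed errors. Convex losses other than absolute deviation are not treated here.

## 4. Proofs

We use the notation (2.1), and put $\delta=N^{-1/2}$ and $z_i=(1,u_i)^T$. A line is written as $\gamma^Tz_i$ with $\gamma=(\alpha,\tau)^T$, and $\tau=h\beta$ is its *tilt*. The fit is equivariant: adding $\ell^Tz_i$ to every $Y_i$ adds $\ell$ to $\hat\gamma$. In computing a maximum risk we may therefore assume that $g(0)=g'(0)=0$, so that

$$g(x_i)=\delta e_i,\qquad|e_i|\le\lambda u_i^2.\tag{4.1}$$

If $h=h_n(j)$ and $\sigma^2=15/(16j)$, direct calculation gives

$$\lambda=4v_0\sigma,\qquad r_n(j)=\tfrac45\delta\sigma E|Z+v_0|=2\delta\sigma\phi(v_0).\tag{4.2}$$

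Bernstein's inequality on a grid and the Borel–Cantelli lemma show that, for almost every design,

$$\#\{i\le n:x_i\in\mathcal I\}=\{1+o(1)\}\,n\,d(0)|\mathcal I|.\tag{4.3}$$

For each $C$, this holds uniformly over intervals $\mathcal I\subset[-Cn^{-1/5},Cn^{-1/5}]$ of length at least $n^{-9/10}$.

Condition 2.1 implies that $f$ is uniformly continuous and vanishes at infinity. It also gives $\int\{f(y-t)^{1/2}-f(y)^{1/2}\}^2dy\le I_\varepsilon t^2/4$. Recall that squared Hellinger distance is subadditive over products, and that Hellinger distance bounds total variation distance.

The following lemma is a version of the usual LAD expansion [Pollard (1991), Knight (1998)] which is uniform in its centre.

**LEMMA 4.1.** *Fix $M$. Let $a_i\in[0,1]$ vanish when $|u_i|>M$, and let $e_i$ be uniformly bounded for $|u_i|\le M$. Both arrays are nonrandom. Put $t_i=\Delta^Tz_i-e_i$ and $s_i(\gamma)=\operatorname{sgn}(\varepsilon_i-\gamma^Tz_i)$. Uniformly for $\gamma$ and $\Delta$ in compact sets,*

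$$\sum a_i\{|\varepsilon_i-\gamma^Tz_i-\delta t_i|-|\varepsilon_i-\gamma^Tz_i|\}=-\delta\sum a_it_is_i(\gamma)+N^{-1}\sum a_if(\gamma^Tz_i)t_i^2+o_p(1),$$

*and the remainder has expectation $o(1)$. Moreover,*

$$\sup_\gamma\Big|\delta\sum a_iz_i\{s_i(\gamma)-Es_i(\gamma)\}\Big|=O_p(1).\tag{4.4}$$

**PROOF.** With $\operatorname{sgn}0=-1$, we have

$$|r-t|-|r|=-t\operatorname{sgn}r+2\int_0^t\{I(r\le y)-I(r\le0)\}\,dy.$$

The resulting $O(N)$ integral terms are independent, are bounded by $C\delta$ and are nonzero with probability $O(\delta)$. Their sum has the stated mean up to $o(1)$, and variance $O(\delta)$. By Bernstein's inequality, a deviation of fixed size has probability at most $2e^{-c/\delta}$. This proves the expansion on a grid of mesh $N^{-2}$.

Passing to the nearest grid point changes the remainder by $o(1)$, plus at most $C\delta$ times the number of $i$ with $a_i>0$ and $|\varepsilon_i-\gamma^Tz_i|\le CN^{-2}$. By Bernstein's inequality again, this number is at most $N^{1/4}$ at all grid points, with probability tending to one.

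The signs in (4.4) are cut out from the points $(u_i,\varepsilon_i)$ by half-planes, which form a Vapnik–Chervonenkis class. The expected supremum is therefore at most a constant times $\delta(\sum a_i^2|z_i|^2)^{1/2}=O(1)$; see Pollard (1990), Sections 4 and 7. □

We next describe the curves used in the lower bound. Let $\psi(u)=(1-u^2)_+$ and $\psi_i=\psi(u_i)$, so that $N^{-1}\sum\psi_i^2\to16/15$. For $M>5$, let $V$ be uniform on $[-\lambda(M-1),\lambda(M-1)]^2$ and independent of the errors. For $|\theta|\le\lambda$, put

$$Y_i^\theta=\varepsilon_i+\delta\theta\psi_i+\delta V^Tz_i\,I(|u_i|>M).$$

Given $V$, the regression curve has $g(0)=\delta\theta$ and $g'(0)=0$. It belongs to $\mathcal G_a^*$, since $1+(M-1)(1+|u|)\le u^2$ when $|u|>M$.

**LEMMA 4.2.** *Let $h=h_n(j)$, and suppose that $R(w)/\delta\to C_0<\infty$ along a sequence of sample sizes. Assume either that*

(a) *$j>J^*$; or that*

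(b) *$j>J_0$ and, for each $M$, the tilts of all minimisers for $Y^0$ tend to zero in probability.*

*Then $C_0\ge2\sigma\phi(v_0)$.*

**PROOF.** We first remove ties. If the minimising set is not a point, it has an edge on some line $\{\gamma:\gamma^Tz_l=Y_l\}$. Differentiating along that edge gives $\sum_i\pm w_i(u_i-u_l)=0$ for some choice of signs. Weights off these hyperplanes therefore give a unique fit for all data.

For fixed $n$ and fixed data, the minimisers for $w'$ approach the minimising set for $w$ as $w'\to w$. The laws of the data allowed by (4.1) are compact in total variation. We may thus replace $w$ by strictly positive weights, off the hyperplanes, whose fit is within $1/n$ of an original minimiser with probability at least $1-1/n$, for every $g$. Assumption (b) is preserved, and

$$\sup_gE_g\min\{|\hat\alpha-g(0)|/\delta,\ n^{1/2}\}\le C_0+o(1).\tag{4.5}$$

Write $\xi^\theta=\hat\alpha(Y^\theta)/\delta$, and fix $\eta\in(0,1)$. In Steps 1–4 all constants are fixed before $n\to\infty$.

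*Step 1: the tilt is bounded with high probability.* We claim that, for every sufficiently large $M$, there is a $T$ such that

$$P\{\hat\gamma(Y^0)\notin\mathcal C_0\}\le\eta+o(1),\qquad\mathcal C_0=[-\tfrac12,\tfrac12]\times[-T,T].\tag{4.6}$$

Put $C_1=4(C_0+1)/\eta$ and $k_0=\lceil4/\eta\rceil$. The sets

$$E_k=\{y\in\mathbb R^n:\ |\hat\alpha(y)/\delta-2kC_1|<C_1,\ |\hat\tau(y)|>T\}$$

are disjoint. Hence $P(Y^0\in E_k)\le\eta/4$ for some $k\in\{1,\dots,k_0\}$. By equivariance, $Y^0\in E_0$ if and only if $Y^0+2kC_1\delta\mathbf 1\in E_k$.

Let $\omega\in(0,1)$ and $t=T\omega-1>1$. Censor a data vector by replacing $y_i$ with zero whenever $\omega<|u_i|\le M$ and $|y_i|\le t$. On $E_k$, for large $n$, the fitted values at these points exceed $t$ in absolute value. Moving such observations within $[-t,t]$ changes the criterion by a constant near its minimiser, and so does not change the fit. Membership of $E_k$ thus depends only on the censored vector.

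For large $t$, a shift $y\in[0,1]$ of one censored observation has squared Hellinger distance at most $\iota(t)y^2$, where

$$\iota(t)=\int_{|x|>t-1}f'^2/f+8\sup_{|x|\ge t-1}f(x)^2\to0\quad\text{as }t\to\infty.$$

The second term accounts for the atom at zero. For the observations with $|u_i|>M$, the shift can be absorbed into the first coordinate of $V$. The total variation distance between the censored versions of $Y^0$ and $Y^0+2kC_1\delta\mathbf 1$ is therefore at most

$$2k_0C_1\Big[\frac1{2\lambda(M-1)}+(\omega I_\varepsilon)^{1/2}+\{2M\iota(t)\}^{1/2}\Big]+o(1).$$

Choose $M$ large, $\omega$ small and then $T$ large, so that this is at most $\eta/4+o(1)$. Then $P(Y^0\in E_0)\le\eta/2+o(1)$. By (4.5), $P(|\xi^0|\ge C_1)\le\eta/4+o(1)$, and (4.6) follows.

We also take $M$ so large that $8/(M-1)\le\eta/2$, and put $\mathcal C=[-1,1]\times[-T-1,T+1]$.

*Step 2: stability of the fit.* Among the indices with $|u_i|\le M$, let $\mathcal H$ consist of the $\lceil\kappa N\rceil$ with the largest weights, and let $\mathcal L$ contain the rest. Choose $\kappa\in(0,1)$ so small that $\kappa'=\kappa(1+M^2)I_\varepsilon$ satisfies

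$$4\lambda\kappa'^{1/2}+8\lambda^2\kappa'\le\eta/2.\tag{4.7}$$

Rescale the weights so that $w_i\ge1$ on $\mathcal H$ and $w_i\le1$ on $\mathcal L$. Put $S(\gamma)=\sum_{\mathcal H}|\varepsilon_i-\gamma^Tz_i|$.

By (4.3), an interval of $u$-length $\kappa/2$ contains at most $\{\kappa/2+o(1)\}N$ points of $\mathcal H$. The smallest eigenvalue of $N^{-1}\sum_{\mathcal H}z_iz_i^T$ is consequently bounded away from zero. Since $f>0$, Lemma 4.1 gives a $c_1>0$ such that

$$S(\gamma+\delta\Delta)+S(\gamma)-2S(\gamma+\delta\Delta/2)\ge c_1|\Delta|^2-o_p(1),\tag{4.8}$$

uniformly for $\gamma\in\mathcal C$ and bounded $\Delta$. This has the following consequence.

> **(S)** Let $Q$ and $Q'$ be random convex functions, with $Q-S$ convex. Consider an event on which $Q$ has a minimiser $\gamma\in\mathcal C$ and
> $$(Q'-Q)(\gamma+\delta\Delta)-(Q'-Q)(\gamma)=-y^T\Delta+o_p(1)$$
> uniformly for bounded $\Delta$, where $y=O_p(1)$. On that event, apart from a set of probability $o(1)$, $Q'$ attains its minimum and all its minimisers lie within $\delta\{|y|/c_1+o_p(1)\}$ of $\gamma$.

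Indeed, (4.8) holds with $Q$ in place of $S$, and $Q(\gamma+\delta\Delta/2)\ge Q(\gamma)$. So $Q(\gamma+\delta\Delta)-Q(\gamma)\ge c_1|\Delta|^2-o_p(1)$. For any $\zeta>0$, on the circle $|\Delta|=|y|/c_1+\zeta$, the function $Q'$ then exceeds $Q'(\gamma)$ by at least $c_1\zeta^2-o_p(1)$. Convexity proves (S).

For a bounded nonrandom array $e=(e_i)_{i\in\mathcal L}$, add $\delta e_i$ to $Y_i^0$ for $i\in\mathcal L$ only. Denote the resulting criterion by $Q_e$ and its minimiser by $\hat\gamma_e=(\hat\alpha_e,\hat\tau_e)^T$. Define

$$b(\gamma;e)=2N^{-1}\sum_{\mathcal L}w_if(\gamma^Tz_i)e_iz_i.$$

By Lemma 4.1, uniformly for $\gamma\in\mathcal C$ and bounded $\Delta$,

$$(Q_e-Q_{e'})(\gamma+\delta\Delta)-(Q_e-Q_{e'})(\gamma)=-b(\gamma;e-e')^T\Delta+o_p(1).\tag{4.9}$$

For Steps 3 and 4, fix $|\theta|\le\lambda$ and a function $\varphi:\mathbb R\to[0,1]$ with Lipschitz constant at most one. The data defining $Q_{\theta\psi}$ differ from $Y^\theta$ only on $\mathcal H$. The Hellinger bound and (4.7) give

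$$|E\varphi(\xi^\theta)-E\varphi(\hat\alpha_{\theta\psi}/\delta)|\le\eta+o(1).\tag{4.10}$$

*Step 3: the response to $\theta$ is linear.* Let $L(\gamma)=(L_1(\gamma),L_2(\gamma))^T$ be the least squares line for the points $(u_i,\psi_i)$, $i\in\mathcal L$, with weights $p_i=w_if(\gamma^Tz_i)$. Its normal equations state that $b(\gamma;\psi-L(\gamma)^Tz)=0$.

By Jacobi's formula, a consequence of the Cauchy–Binet identity, $L(\gamma)$ is the average of the chords through pairs of these points, with weights proportional to $p_ip_l(u_i-u_l)^2$. Each chord has slope at most $2$ in absolute value. It either vanishes identically or meets $[-1,1]\times[0,1]$. Hence $|L(\gamma)|\le4$, whatever the weights and whatever $M$. Because $\log f$ is uniformly continuous on compact sets, the same formula shows that the functions $L$ are equicontinuous on $\mathcal C$ as $n$ varies.

Choose finitely many continuous functions $\chi_k\ge0$, not depending on $n$ and supported in $\mathcal C$, such that $\sum\chi_k\le1$ with equality on $\mathcal C_0$. Take $\gamma_k$ in the support of $\chi_k$, and put $\ell_k=\theta L(\gamma_k)$ and $e(k)=(\ell_k^Tz_i)_{i\in\mathcal L}$. If the supports are small enough, then

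$$|\theta L(\gamma)-\ell_k|\le\eta,\qquad|b(\gamma;\theta\psi-e(k))|\le c_1\eta\qquad\text{whenever }\chi_k(\gamma)>0.$$

If $\chi_k$ is positive at either $\hat\gamma_{\theta\psi}$ or $\hat\gamma_{e(k)}$, then (S) and (4.9) show that these two fits differ by at most $\delta\{\eta+o_p(1)\}$. It follows that

$$E\varphi(\hat\alpha_{\theta\psi}/\delta)\ge\sum_kE\{\chi_k(\hat\gamma_{e(k)})\varphi(\hat\alpha_{e(k)}/\delta)\}-\eta-o(1).\tag{4.11}$$

By equivariance, $\hat\gamma_{e(k)}=\hat\gamma(Y^{(k)})+\delta\ell_k$, where $Y_i^{(k)}=Y_i^0-\delta\ell_k^Tz_i\,I(i\notin\mathcal L)$.

We claim that the laws of $Y^0$ and of all the $Y^{(k)}$ are bounded below by a single measure $\pi$ of mass at least $1-\eta-o(1)$. There are three independent blocks of observations.

- On $\mathcal L$ the laws agree.
- On $\{|u_i|>M\}$ the change replaces $V$ by $V-\ell_k$. Since $|\ell_k|\le4\lambda$, these uniform laws have a common part of mass at least $\{1-4/(M-1)\}^2\ge1-\eta/2$.
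- On $\mathcal H$ we use local asymptotic normality for location shifts with finite Fisher information [Hájek and Šidák (1967), Chapter VI]. The finitely many log likelihood ratios equal $\ell_k^TW-\frac12E(\ell_k^TW)^2+o_p(1)$, where $W=\delta\sum_{\mathcal H}z_i(f'/f)(\varepsilon_i)$ and $E|W|^2\le\kappa'+o(1)$. The common part therefore has mass at least $E\exp(-4\lambda|W|-8\lambda^2\kappa')-o(1)$. By (4.7), this is at least $1-\eta/2-o(1)$.

Taking the product of the common parts proves the claim. The sum in (4.11) is thus at least

$$\int\sum_k\chi_k(\hat\gamma)\,\varphi\{\hat\alpha/\delta+\theta L_1(\hat\gamma)\}\,d\pi-\eta-o(1).$$

Put $c_n=L_1\{\hat\gamma(Y^0)\}$, so that $|c_n|\le4$. Using (4.6), (4.10) and the mass of $\pi$, we find that $E\varphi(\xi^\theta)\ge E\varphi(\xi^0+\theta c_n)-5\eta-o(1)$. The same argument applies to $1-\varphi$, whence

$$|E\varphi(\xi^\theta)-E\varphi(\xi^0+\theta c_n)|\le5\eta+o(1).\tag{4.12}$$

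*Step 4: the fit carries information at most $\sigma^{-2}$.* Let $\mathcal F$ be generated by the $Y_i^0$ with $i\notin\mathcal L$. The function

$$\bar Q(\gamma)=\sum_{i\notin\mathcal L}w_i|Y_i^0-\gamma^Tz_i|+\sum_{\mathcal L}w_iE(|\varepsilon-\gamma^Tz_i|-|\varepsilon|)$$

is $\mathcal F$-measurable, strictly convex and coercive. Let $\bar\gamma$ be its minimiser. For $y\in\mathbb R^2$, let $\Gamma(y)$ minimise $\bar Q(\gamma)-y^T\gamma/\delta$, and set $\Gamma(y)=\bar\gamma$ if there is no minimiser. Put $U(\gamma)=\delta\sum_{\mathcal L}w_iz_i\{s_i(\gamma)-Es_i(\gamma)\}$. Lemma 4.1 gives

$$(Q_e-\bar Q)(\gamma+\delta\Delta)-(Q_e-\bar Q)(\gamma)=-\{U(\gamma)+b(\gamma;e)\}^T\Delta+o_p(1),\tag{4.13}$$

with the same uniformity as before. By (4.4) and (S) with $Q=Q_0$, we have $\bar\gamma=\hat\gamma(Y^0)+O_p(\delta)$ on the event $\{\hat\gamma(Y^0)\in\mathcal C_0\}$.

Let $\Omega\in\mathcal F$ be the event that $\bar\gamma$ is within distance $1/4$ of $\mathcal C_0$ and

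$$N^{-1}\sum_{\mathcal L}J(\bar\gamma^Tz_i)\psi_i^2\le\sigma^{-2}=16j/15.\tag{4.14}$$

Under (a), (4.14) holds for all large $n$. Under (b), $\bar\gamma\to0$ in probability, so (4.14) holds with probability tending to one. In either case $P(\Omega)\ge1-\eta-o(1)$.

Work on $\Omega$, and write $U=U(\bar\gamma)$ and $b=b(\bar\gamma;\psi)$. By (S), uniformly for bounded $y$ and $y'$,

$$|\Gamma(y)-\Gamma(y')|/\delta\le|y-y'|/c_1+o_p(1).\tag{4.15}$$

Here one first takes $y'=0$, to see that these minimisers lie in $\mathcal C$. Next apply (S) with $Q(\gamma)=\bar Q(\gamma)-(U+\theta b)^T\gamma/\delta$ and $Q'=Q_{\theta\psi}$. By (4.13), their difference is constant up to $o_p(1)$ within $O(\delta)$ of $\bar\gamma$. Hence

$$\hat\gamma_{\theta\psi}=\Gamma(U+\theta b)+o_p(\delta).$$

Given $\mathcal F$, the vector $U$ is a sum of $O(N)$ independent centred terms, each bounded by $C\delta$. Its covariance matrix is

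$$\Sigma=4N^{-1}\sum_{\mathcal L}w_i^2F(\bar\gamma^Tz_i)\{1-F(\bar\gamma^Tz_i)\}z_iz_i^T.$$

By the central limit theorem, the bounded Lipschitz distance from its conditional law to $N(0,\Sigma)$ tends to zero uniformly. In view of (4.15), we may replace $U$ by a normal vector when computing the expectation of $\varphi\{\Gamma_1(U+\theta b)/\delta\}$ on $\Omega$.

For any $v\in\mathbb R^2$, the Cauchy–Schwarz inequality and (4.14) give

$$(v^Tb)^2\le(v^T\Sigma v)\,N^{-1}\sum_{\mathcal L}J(\bar\gamma^Tz_i)\psi_i^2\le\sigma^{-2}v^T\Sigma v.$$

So $\Sigma-\sigma^2bb^T$ is nonnegative definite. Consequently $N(\theta b,\Sigma)$ is the conditional law of $bX+U'$, where $U'$ is conditionally $N(0,\Sigma-\sigma^2bb^T)$ and $X\sim N(\theta,\sigma^2)$ is independent of $(\mathcal F,U')$.

Define $T_n=\Gamma_1(bX+U')/\delta$ on $\Omega$, and $T_n=0$ otherwise. The law of $T_n$ given $X$ does not depend on $\theta$. By (4.10),

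$$|E\varphi(\xi^\theta)-E_\theta\varphi(T_n)|\le2\eta+o(1).\tag{4.16}$$

*Step 5: passage to the limit.* Take a countable convergence-determining family of functions $\varphi$, and a countable dense set of $\theta\in[-\lambda,\lambda]$ containing $0$ and $\pm\lambda$. Let $\eta\to0$ along a sequence. Choose the corresponding sample sizes so large that the left sides of (4.12) and (4.16) tend to zero for all these $\varphi$ and $\theta$.

The bound (4.5) is uniform in $g$, so $(\xi^0,c_n)$ is tight. By (4.16), $(X,T_n)$ is also tight under $\theta=0$. Pass to a subsequence along which these pairs converge in law, to $(\xi,c)$ and $(X,T_\infty)$ respectively.

Under $\theta$, the law of $(X,T_n)$ is obtained from that under zero by the density $\exp\{(\theta X-\theta^2/2)/\sigma^2\}$. It therefore converges to the same reweighting of the law of $(X,T_\infty)$. Thus, under $\theta$, $T_\infty$ has the law of $\xi+\theta c$. By continuity, this extends to all $|\theta|\le\lambda$.

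From (4.5), $E|\xi+\theta c-\theta|\le C_0$ for $\theta=0,\pm\lambda$. In particular $\xi$ is integrable, and $E_\theta T_\infty=E\xi+\theta\bar c$, where $\bar c=Ec$. Completeness of the normal location family on an interval gives $E(T_\infty\mid X)=E\xi+\bar cX$. Apply Jensen's inequality at $\theta=\pm\lambda$, average the two bounds, and use the symmetry of $Z$. This yields

$$\begin{aligned}C_0&\ge E|\bar c\sigma Z+(1-\bar c)\lambda|\\&\ge E[\{\bar c\sigma Z+(1-\bar c)\lambda\}\operatorname{sgn}(Z+v_0)]\\&=2\bar c\sigma\phi(v_0)+(1-\bar c)\lambda\{2\Phi(v_0)-1\}=2\sigma\phi(v_0),\end{aligned}$$

by (4.2) and the definition of $v_0$. □

**PROOF OF THEOREM 2.1.** Lemma 4.2 and (4.2) show that $\liminf R(w)/r_n(j)\ge1$ for every sequence of weights and every $j>J^*$. Under the hypothesis of (ii), the same holds for every $j>J_0$. Let $j$ decrease to $J^*$ or $J_0$, respectively. □

**PROOF OF THEOREM 2.2.** For the upper bound, take $h=h_n(J_0)$ and $w_i=K(u_i)$. Consider any sequence of curves satisfying (4.1). Lemma 4.1 at $\gamma=0$ and convexity show that every minimiser satisfies

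$$\hat\alpha/\delta=N^{-1}\sum w_ie_i+\frac{\delta}{2f(0)}\sum w_i\operatorname{sgn}\varepsilon_i+o_p(1).$$

The first term is at most $\lambda/5+o(1)$ in absolute value. The second is asymptotically normal with mean zero and variance $3/(5J_0)=(4\sigma/5)^2$. By (4.2), only uniform integrability remains to be checked.

Suppose that some minimiser has norm greater than $r$. Let $v$ be its unit direction, and put $t_i=v^Tz_i$. The left derivative of the criterion along $v$, at $rv$, is nonpositive. Hence

$$2\sum w_i|t_i|\,I(0<Y_i\operatorname{sgn}t_i<r|t_i|)\le\Big|\sum w_iz_i\operatorname{sgn}Y_i\Big|.$$

On one of the intervals $\pm[\frac14,\frac12]$, the function $v_1+v_2u$ has constant sign and absolute value at least $\frac14$. The left side therefore dominates a constant times the smallest of the four counts

$$\#\{i:\ \pm u_i\in[\tfrac14,\tfrac12],\ 0<\pm Y_i<r/4\}.$$

For $r\le1$, each count has mean at least $cNr$. The vector on the right has mean $O(N^{1/2})$. Hoeffding's inequality gives $P(|\hat\gamma|>r)\le Ce^{-cNr^2}$ for $r\le1$.

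The same derivative inequality implies that

$$\sum w_i|t_i|I(|Y_i|\ge r|t_i|)\ge\tfrac12\sum w_i|t_i|\ge cN.$$

So at least $c'N$ of the at most $3N$ observations in the window satisfy $|Y_i|\ge c'r$. This has probability at most $2^{3N}(Cr^{-\nu})^{c'N}$ for large $r$. The two tail bounds prove uniform integrability.

For the lower bound, keep $h=h_n(j)$ with $j>J_0$, and consider weights $w_i=K(x_i/h')$ with arbitrary $h'=h'_n$. By passing to subsequences, we need treat only two cases.

If $h'/h\to0$, the fit uses $o(N)$ observations. For each fixed $C$, their laws under $g\equiv0$ and $g\equiv C\delta$ have total variation distance $o(1)$. Thus $R(w)/\delta\to\infty$.

If $h'/h$ is bounded away from zero, then $\sum w_i|u_i|\ge cN$. We may assume that $R(w)=O(\delta)$, and it suffices to verify (b) of Lemma 4.2. For the data $Y^0$, any minimising tilt is a weighted median of the ratios $(Y_i^0-\hat\alpha)/u_i$, with probabilities $p_i\propto w_i|u_i|$. Also $|Y_i^0-\varepsilon_i|\le C\delta|u_i|$, and $|\hat\alpha|\le\delta^{1/2}$ with probability tending to one. For fixed $t>0$, the event $\hat\tau>t$ then implies

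$$\sum p_iI(\varepsilon_i\operatorname{sgn}u_i>t|u_i|/2-\delta^{1/2})\ge\tfrac12.$$

For a small fixed $\omega$, the indices with $|u_i|>\omega$ carry at least half of the mass $p$. So the mean of this sum is eventually at most $\frac12-c'$, with $c'>0$. For every $C$, its variance is at most

$$\max_{|u_i|\le C}p_i+P(|\varepsilon|>tC/2-1),$$

and hence tends to zero. Therefore $P(\hat\tau>t)\to0$. Negative tilts are treated in the same way. Apply Lemma 4.2 and let $j\downarrow J_0$. □

**PROOF OF THEOREM 2.3.** By (4.3), $k_i=K(u_i)+o(1)$ uniformly. For every monotone function $G$ with $|G|\le1$, summing its oscillations over the bins gives

$$\sum k_iG(u_i)=N\int KG+O(N^{1/4}),\tag{4.17}$$

uniformly in $G$.

Every minimising line passes through the anchor, since otherwise a vertical translation would reduce (1.1). Put $q_i=1-u_i/u_*$ and $\tau_n=Y_*/u_*$. For $|u_i|\le1$, the $q_i$ are bounded away from zero and infinity. Eliminating the slope shows that $\hat\alpha$ is a weighted median of the numbers $(Y_i-\tau_nu_i)/q_i$, with weights $k_i$. Define

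$$W(y)=\delta\sum k_i\operatorname{sgn}(Y_i-\tau_nu_i-\delta yq_i).$$

All minimisers satisfy $\hat\alpha\le\delta y$ if $W(y)<0$, and $\hat\alpha\ge\delta y$ if $W(y)>0$.

Take any sequence of curves satisfying (4.1), and condition on the anchor's error being $D\tau$. Then $\tau_n\to\tau$. By symmetry and (4.17), $\delta\sum k_i\{1-2F(\tau_nu_i)\}=O(N^{-1/4})$. Also $\int uK(u)f(\tau u)\,du=0$. Hence

$$EW(y)=-2A(\tau)(y-B_n)+o(1),\qquad\operatorname{var}W(y)\to4A(\tau)^2s(\tau)^2,$$

where $B_n=\{NA(\tau)\}^{-1}\sum k_if(\tau u_i)e_i$. The central limit theorem shows that $\hat\alpha/\delta-B_n$ converges conditionally to $N(0,s(\tau)^2)$. We have $|B_n|\le B(\tau)+o(1)$, with asymptotic equality for $g(x)=ax^2/2$.

It remains to take expectations. For suitable constants $y_0$ and $c_2\in(0,1)$, we have $yq_i-e_i\ge c_2y$ when $y\ge y_0$. For $y_0\le y\le N^{1/2}$, (4.17) gives

$$EW(y)\le1-2N^{1/2}\int K(u)\{F(\tau_nu+c_2\delta y)-F(\tau_nu)\}\,du\le1-\frac{cy}{1+|\tau|}.$$

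In the last step we restricted the integral to $|u|\le1/(1+|\tau_n|)$. The lower tail is similar, so Hoeffding's inequality yields

$$P(|\hat\alpha|>\delta y\mid\tau)\le C\exp\{-cy^2/(1+|\tau|)^2\},\qquad0\le y\le N^{1/2},$$

with constants independent of $\tau$.

The absolute value of a weighted median is at most twice the weighted mean of the absolute values. Thus $E(\hat\alpha^2\mid\tau)\le C(1+|\tau|)^2$. By the Cauchy–Schwarz inequality,

$$\delta^{-1}E\{|\hat\alpha|I(|\hat\alpha|>1)\mid\tau\}\le C(1+|\tau|)N^{1/2}\exp\{-cN/(1+|\tau|)^2\}.$$

These bounds give conditional uniform integrability for each $\tau$. They also give $E(|\hat\alpha|/\delta\mid\tau)\le C(1+|\tau|)^2$. Since $E\varepsilon^2<\infty$, dominated convergence completes the proof. □

**PROOF OF THEOREM 2.4.** We shall use the elementary bound

$$\rho(\tau)\le\lambda+1/A(\tau)\le\lambda+C(1+|\tau|)\Big/\min_{|t|\le1}f(t).\tag{4.18}$$

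(i) Put $f_2=f''(0)/\{2f(0)\}$. As $t\to0$,

$$f(t)=f(0)\{1+f_2t^2+o(t^2)\},\qquad4F(t)\{1-F(t)\}=1-4f(0)^2t^2+o(t^2).$$

Now $\int u^2K=\frac15$, $\int K^2=\frac35$ and $\int u^4K=\int u^2K^2=\frac3{35}$. Therefore

$$\frac{s(\tau)}{s(0)}=1-\Big\{\frac{2f(0)^2}7+\frac{f_2}5\Big\}\tau^2+o(\tau^2),\qquad\frac{B(\tau)}{B(0)}=1+\frac{8f_2}{35}\tau^2+o(\tau^2).$$

At $h=h_n(J_0)$ we have $B(0)=v_0s(0)$ and $\delta\rho(0)=r_n(J_0)$. At that point, the derivatives of $\log E|sZ+B|$ with respect to $\log s$ and $\log B$ are $\frac45$ and $\frac15$. It follows that

$$\rho(\tau)/\rho(0)=1-\tfrac4{35}\{f_2+2f(0)^2\}\tau^2+o(\tau^2).$$

Together with (4.18), this gives $|\rho(\tau)-\rho(0)|\le C\tau^2$ for all $\tau$. Theorems 2.2 and 2.3 and dominated convergence now yield (2.3).

(ii) Let

$$f_m(t)=c_m\phi(t)\{1-(1-q)e^{-m^2t^2}\},$$

where the normalising constant $c_m\ge1$ tends to one. Then $J_0\to2q^2/\pi$. The ratio $f_m/\phi$ increases with $|t|$, so $F_m(1-F_m)\ge\Phi(1-\Phi)$. By (4.19) below, $J^*\le2c_m^2/\pi$. Since $f_m(t)\to\phi(t)$ for $t\ne0$ and $F_m\to\Phi$, we conclude that $J^*\to2/\pi$.

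Use the anchored weights with $h=h_n(2/\pi)$. Write $\rho_m$ and $\rho_\phi$ for $\rho$ computed from $f_m$ and $\phi$. For each $\tau\ne0$, $\rho_m(\tau)\to\rho_\phi(\tau)$. Since $q\phi\le f_m\le\phi/q$, (4.18) permits dominated convergence, and

$$\lim_{D\to\infty}\lim_{m\to\infty}\int\rho_m(t/D)f_m(t)\,dt=\lim_{D\to\infty}E\rho_\phi(Z/D)=\rho_\phi(0).$$

As $\delta\rho_\phi(0)=r_n(2/\pi)$, Theorem 2.3 gives the required upper bound. Theorem 2.1 gives the lower bound. □

**PROOF OF COROLLARY 2.1.** The square $[-|y|,|y|]^2$ lies in the centred disc of radius $2^{1/2}|y|$. Comparing their standard normal probabilities gives $\{2\Phi(y)-1\}^2\le1-e^{-y^2}$, that is,

$$e^{-y^2/2}\le2[\Phi(y)\{1-\Phi(y)\}]^{1/2}.\tag{4.19}$$

Let $\varepsilon=Z/S$, where $S>0$ is independent of $Z$. Then $\phi(0)ES=f(0)<\infty$. Since $e^{-S^2t^2/2}$ is nonincreasing in $S$, Chebyshev's association inequality, (4.19) and Jensen's inequality give

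$$\frac{f(t)}{f(0)}=\frac{E(Se^{-S^2t^2/2})}{ES}\le Ee^{-S^2t^2/2}\le2[F(t)\{1-F(t)\}]^{1/2}.$$

Hence $J^*=J_0$, and Theorems 2.1 and 2.2 apply.

The exponential power density satisfies Condition 2.1 when $p>1/2$. For $p\le2$ it is a normal scale mixture, because $s\mapsto\exp(-s^{p/2})$ is completely monotone; see Andrews and Mallows (1974) and West (1987) for this and the other mixtures named in Section 1. For $p>2$ we have $f''(0)=0$, and Theorem 2.4(i) applies. □
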